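\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm2e}
\RestyleAlgo{boxruled}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\covol}{covol}

\title{Decoding the $d$-dimensional discrete grid code under random module failures up to noise level $1-\rho^{d/(d+1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete grid cell code represents a location by its residues modulo $N$ coprime periods. For the one-dimensional code of rate $\rho$, Fiete, Schwab and Tran gave a neural decoder whose guarantee covers module failure probabilities below $(1-\rho)/4$. We study the code in any fixed dimension $d$. We assume that the modules share one orientation, that each carries a vanishing share of the information, and that a failed module reports a uniformly random phase. We construct a polynomial-time decoder with vanishing error for every failure probability below $1-\rho^{d/(d+1)}$. For polynomially bounded periods it uses $O(N\log N)$ reliable linear threshold neurons, which is optimal. For $d\ge2$ this noise level exceeds both the Johnson radius and the radius previously proved for interleaved Chinese remainder codes. It equals the bound that Cohn and Heninger obtained under an algebraic independence heuristic. We remove the heuristic in our setting by showing that the short vectors of their lattice inherit a symmetry of the noise. We also show that for $d\ge2$ the bound is sharp for this lattice method with bounded degree and multiplicity.
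\end{abstract}

\section{Introduction}

Grid cells report the position of an animal through several modules, each of which knows the position only up to a periodic lattice \cite{Hafting}. When the animal is confined to a range much shorter than the combined period, the modules are redundant and errors in some of them can be corrected \cite{SF}. In the discrete model this redundancy is that of a Chinese remainder code \cite{FBB,GRS}. A code of rate $\rho$ cannot survive the failure of more than a fraction $1-\rho$ of its modules. We ask how much noise can be corrected by a small network in polynomial time.

Fiete, Schwab and Tran \cite{FST} proposed to count the neurons of the decoder as part of the cost of a code. They built Hopfield networks of information rate $1/\log n$, a rate later raised to a constant \cite{CF}, and applied them to a neural grid decoder. With $N$ periods between roughly $N^c$ and $N^{1+c}$, where $0<c<1$, their decoder tolerates a failure probability $\epsilon\le(1-\rho)c/(1+c)^2$. Its stated size is $O(N\log N)$ quadratic threshold neurons, or $O(N^{2+2c}\log N)$ linear ones. They simplify space to one dimension, although the grid code is two-dimensional.

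In $d$ dimensions, a failed module corrupts all $d$ coordinates together, so the grid code is an interleaved Chinese remainder code. For general periods, two polynomial-time decoding radii have been proved. Decoding the coordinates separately reaches the Johnson radius $1-\sqrt\rho$ \cite{Boneh,GSS}. Decoding them jointly reaches $\frac d{d+1}(1-\rho)$ for random errors \cite{LSN,AAGL}. Cohn and Heninger \cite{CH}, extending \cite{Cop,HG}, gave a lattice algorithm for approximate common divisors that translates to the larger radius $1-\rho^{d/(d+1)}$. It finds polynomials that vanish at the unknown point. For $d\ge2$ it rests on the unproved hypothesis that enough of them are algebraically independent.

Parvaresh and Vardy \cite{PV} made the corresponding conjecture for interleaved Reed--Solomon codes. Partial results appear in \cite{CS,PTV}; see \cite{BCDZ} for an account. Reed--Solomon codes over large prime fields have since been decoded up to capacity \cite{BCPZZ}. That method differentiates the message polynomial, and we know of no counterpart for integers with general moduli.

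Here we prove that $1-\rho^{d/(d+1)}$ is achievable under random module failures. The main step, Theorem~\ref{thm:gap}, identifies the span of the short vectors at any large gap in the successive minima of the Cohn--Heninger lattice. The location can be read from this span by Gaussian elimination. Theorem~\ref{thm:decoder} turns this into a network of optimal size. Theorem~\ref{thm:limit} shows that above the same noise level, lattices of bounded degree and multiplicity contain no sufficiently short vector. For the planar code of rate $1/8$, the noise levels compare as follows.

\begin{center}
\begin{tabular}{ccccc}
\cite{FST}, per coordinate & \cite{LSN,AAGL} & \cite{GSS}, per coordinate & this work & limit for any decoder\\ \hline
$<0.219$ & $0.583$ & $0.646$ & $0.75$ & $0.875$
\end{tabular}
\end{center}

The proof combines two ideas from elsewhere. One is that a subspace singled out by a gap must be invariant under the symmetries of the problem. This is familiar from Harder--Narasimhan filtrations of lattices and their use in Diophantine approximation \cite{Grayson,BdS}. Our lattice is symmetric only in distribution, so we also use a hold-out argument of the kind that relates stability to generalization in learning theory \cite{BE}.

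\section{Background}

{\em Neural networks.} As in \cite{FST}, a network is a weighted directed graph of binary neurons, updated one at a time in a fixed order. One round of updates is a \emph{sweep}. A linear threshold neuron fires when a weighted sum of its inputs exceeds its threshold. A decoder starts with all neurons silent, receives the noisy codeword in binary on clamped inputs, and must come to hold the location in binary on designated neurons.

\medskip
{\em The discrete grid code in $d$ dimensions.} Let $2\le\lambda_1<\dots<\lambda_N$ be pairwise coprime, let $R=\prod_i\lambda_i$, and let $X\le R$ be a positive integer. A location $x\in\{0,\dots,X-1\}^d$ is encoded by the phases
\[
\phi_i(x)=x\bmod\lambda_i\in(\Z/\lambda_i\Z)^d,\qquad i=1,\dots,N.
\]
For $d=2$ this describes triangular grids of a common orientation, written in a lattice basis. The rate of the code is $\log X/\log R$.

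Each module fails independently with probability $\epsilon$, and a failed module reports an independent uniform element of $(\Z/\lambda_i\Z)^d$. For $d=1$ this is the noise model of \cite{FST}. Let $B$ be the set of failed modules, and put
\[
Q=\prod_{i\in B}\lambda_i,\qquad P=R/Q.
\]
The reported phases determine a vector $y\in\{0,\dots,R-1\}^d$ by the Chinese Remainder Theorem. Given $B$, we have $y\equiv x\pmod P$, and $y$ is uniform modulo $Q$.

Our asymptotic parameter is the effective number of modules,
\[
\nu=\log R/\log\lambda_N .
\]
Note that $N\ge\nu$, $R\ge2^\nu$, $R\ge N!$ and $\sum_i(\log_R\lambda_i)^2\le1/\nu$. The letter $C$ denotes positive constants that depend only on the fixed parameters $d,\rho,\epsilon,t,k,\delta$. \emph{With high probability} means with probability at least $1-Ce^{-\nu/C}$. In proving such a bound we may assume that $\nu$ is large, and hence so are $N$ and $R$. By Hoeffding's inequality, $\log_RP$ is within any fixed distance of $1-\epsilon$ with high probability.

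\medskip
{\em Lattices.} We use two standard results. First, a lattice $\Lambda$ of rank $u$ with successive minima $\mu_1\le\dots\le\mu_u$ satisfies
\begin{equation}\label{eq:mink}
\covol\Lambda\le\mu_1\cdots\mu_u\le C_u\covol\Lambda ,
\end{equation}
by Hadamard's inequality and Minkowski's second theorem. Second, for a fixed $u$, given a basis of a full-rank lattice in $\Z^u$ with $n$-bit entries, the LLL algorithm finds a basis with $\|b_i\|\le2^{(u-1)/2}\mu_i$ for all $i$. It takes $n^{O(1)}$ time and stores a bounded number of $O(n)$-bit integers \cite[(1.12), (1.26)]{LLL}.

\medskip
{\em The interpolation lattice.} This construction is from \cite{CH}. Fix a degree $t\ge1$ and a multiplicity $k\ge1$. Let $V$ be the space of real polynomials of degree at most $t$ in $Y=(Y_1,\dots,Y_d)$. It has dimension $D=\binom{t+d}d$. Let $V_\Z$ consist of those with integer coefficients. Write $F=\sum_aF_a(z)(Y-z)^a$ for the Taylor expansion at $z$, where $a\in\N^d$, $\N=\{0,1,\dots\}$ and $|a|=\sum_la_l$. With $s_+=\max(s,0)$, define for $m\ge1$ and $z\in\Z^d$
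\[
L(m,z)=\{F\in V_\Z:\ m^{(k-|a|)_+}\text{ divides }F_a(z)\text{ for all }a\}.
\]
This is the intersection of $V$ with the ideal $(m,Y_1-z_1,\dots,Y_d-z_d)^k$ of $\Z[Y]$. So it depends only on $z\bmod m$, and it contains $m^kV_\Z$. For coprime $m,m'$ we have $L(mm',z)=L(m,z)\cap L(m',z)$. The decoder uses the lattice
\begin{equation}\label{eq:L}
L=L(R,y)=L(P,x)\cap\bigcap_{i\in B}L(\lambda_i,y),
\qquad\text{with norm}\quad\|F\|^2=\sum_aF_a(0)^2X^{2|a|}.
\end{equation}
The polynomials $R^{(k-|a|)_+}(Y-y)^a$ with $|a|\le t$ form a basis of $L$. The case $d=t=k=1$ is essentially the planar lattice reduced in \cite{FST}. For $F\in L$, the integer $F(x)$ is divisible by $P^k$ and has absolute value at most $\sqrt D\,\|F\|$. Hence
\begin{equation}\label{eq:vanish}
F\in L,\quad\|F\|<P^k/\sqrt D\quad\Longrightarrow\quad F(x)=0 .
\end{equation}
The same holds with $P$ replaced by $\gcd(R,y-x)$, the greatest common divisor of $R$ and the entries of $y-x$.

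\section{Gaps in the interpolation lattice}

By \eqref{eq:vanish}, short vectors of $L$ give equations for $x$. The difficulty is that these equations could all vanish on a curve through $x$. The next theorem will rule this out.

For real $\theta$, let $U(\theta)$ be the real span of the vectors of $L$ of norm at most $R^\theta$. Let $H_j$ be the span of the $(Y-x)^a$ with $|a|=j$. For $J\subseteq\{0,\dots,t\}$, put $V_J=\bigoplus_{j\in J}H_j$.

\begin{thm}\label{thm:gap}
Fix $d\ge2$, $t,k\ge1$ and $\delta>0$. For every location $x$, every set $B$ of failed modules and every real $\theta$, the following holds with high probability over the phases of the failed modules:
\[
\text{if }U(\theta)=U(\theta+\delta),\text{ then }U(\theta)=V_J\text{ for some }J\subseteq\{0,\dots,t\}.
\]
The constant in the probability bound depends only on $d,t,k,\delta$.
\end{thm}

\begin{proof}
We show that $U(\theta)$ is invariant under the shears that fix $x$.

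\emph{Step 1: covolumes.} For a rational subspace $W\subseteq V$ and $z\in(\Z/\lambda_i\Z)^d$, let
\[
I_i(W,z)=[\,W\cap V_\Z:W\cap L(\lambda_i,z)\,].
\]
The quotient is annihilated by $\lambda_i^k$, so $I_i(W,z)$ divides $\lambda_i^{kD}$. Likewise the index of $W\cap L(P,x)$ divides $P^{kD}$. These indices are pairwise coprime, so \eqref{eq:L} gives
\begin{equation}\label{eq:covol}
\covol(W\cap L)=\covol(W\cap L(P,x))\prod_{i\in B}I_i(W,y).
\end{equation}

\emph{Step 2: symmetry.} For $l\ne l'$, let $\sigma=\sigma_{ll'}$ be the operator on $V$ that substitutes $Y_l+Y_{l'}-x_{l'}$ for $Y_l$. It is an automorphism of $V_\Z$. In the variables $Y/X$ the substitution has coefficients of absolute value at most $1$, so $\sigma$ has operator norm at most $C$.

The operator $\sigma$ maps $L(m,z)$ onto $L(m,z')$, where $z'_l=z_l-z_{l'}+x_{l'}$ and the other coordinates are unchanged. The map $z\mapsto z'$ fixes $x$ and permutes $(\Z/m\Z)^d$. It follows that for every rational subspace $W$,
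\begin{equation}\label{eq:base}
\covol(\sigma W\cap L(P,x))\le C\covol(W\cap L(P,x)).
\end{equation}
It also follows that $I_i(\sigma W,z')=I_i(W,z)$. So for a fixed $W$ and uniform $z$, the indices $I_i(\sigma W,z)$ and $I_i(W,z)$ have the same distribution.

\emph{Step 3: holding out modules.} The subspace $U(\theta)$ depends on $y$, so the last observation does not apply to it directly. Assume $\nu\ge2k/\delta$. Partition $B$ greedily into groups $B_1,\dots,B_M$, with $M\le1+2k/\delta$, such that each product $Q_h=\prod_{i\in B_h}\lambda_i$ is at most $R^{\delta/k}$.

Let $L_h=L(R/Q_h,y)$, and let $U_h$ be the span of the vectors of $L_h$ of norm at most $R^\theta$. Since $Q_h^kL_h\subseteq L\subseteq L_h$,
\begin{equation}\label{eq:sandwich}
U(\theta)\subseteq U_h\subseteq U(\theta+\delta).
\end{equation}
The subspace $U_h$ is determined by the phases outside $B_h$. Condition on those phases, and consider
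\[
S_{h,\sigma}=\sum_{i\in B_h}\big(\log_RI_i(\sigma U_h,y)-\log_RI_i(U_h,y)\big).
\]
The terms are independent. They have mean zero by Step 2, and the $i$-th is at most $kD\log_R\lambda_i$ in absolute value. Hoeffding's inequality gives
\[
\mathbb P\Big(S_{h,\sigma}>\frac\delta{2M}\Big)\le\exp\Big(-\frac{\delta^2\nu}{8M^2k^2D^2}\Big).
\]
There are at most $Md^2$ pairs $(h,\sigma)$. So with high probability $\sum_hS_{h,\sigma}\le\delta/2$ for every $\sigma$.

Suppose that this event holds and that $U(\theta)=U(\theta+\delta)=:U$. By \eqref{eq:sandwich}, every $U_h$ equals $U$. Then \eqref{eq:covol} and \eqref{eq:base} give
\begin{equation}\label{eq:almost}
\covol(\sigma U\cap L)\le CR^{\delta/2}\covol(U\cap L)\qquad\text{for every }\sigma .
\end{equation}

\emph{Step 4: the gap forces invariance.} We may assume $u=\dim U\ge1$. Let $\mu_i$ be the successive minima of $L$. The first $u$ of them are the minima of $U\cap L$, and $\mu_u\le R^\theta$.

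Suppose $\sigma U\ne U$, and let $\mu'_1,\dots,\mu'_u$ be the minima of $\sigma U\cap L$. Then $\mu_i'\ge\mu_i$ for all $i$. Also $\mu'_u>R^{\theta+\delta}$, since otherwise $\sigma U\subseteq U(\theta+\delta)=U$. By \eqref{eq:mink},
\[
C\covol(\sigma U\cap L)\ge\mu_1'\cdots\mu_u'\ge R^\delta\mu_1\cdots\mu_u\ge R^\delta\covol(U\cap L).
\]
For large $R$ this contradicts \eqref{eq:almost}. So $\sigma U=U$ for every $\sigma$.

Each $\sigma_{ll'}$ is unipotent, so its logarithm $(Y_{l'}-x_{l'})\,\partial/\partial Y_l$ is a polynomial in $\sigma_{ll'}$ and also preserves $U$. These operators generate the action of $\mathfrak{sl}_d$ on $V=\bigoplus_jH_j$. The $H_j$ are the symmetric powers of the standard representation, and so are irreducible. For $d\ge2$ they have distinct dimensions. Hence every invariant subspace is a sum of some of them.
\end{proof}

\section{A neural decoder in $d$ dimensions}

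\begin{thm}\label{thm:decoder}
Fix $d\ge1$, $\rho\in(0,1)$ and $\epsilon<1-\rho^{d/(d+1)}$. For all pairwise coprime periods and every range $X\le R^\rho$, there is a network of $O(\log R)$ reliable linear threshold neurons with the following property. For each location $x$, with probability at least $1-Ce^{-\nu/C}$, the network reaches a fixed point holding $x$ within $(\log R)^{O(1)}$ sweeps.

The same holds if the failed set is any fixed $B$ with $Q\le R^\epsilon$, provided that the failed phases are still independent and uniform.
\end{thm}

In the setting of \cite{FST}, $X=\lambda_1\cdots\lambda_K\le R^{K/N}$ with $K/N\to\rho$, and $\lambda_N\le N^{O(1)}$. Then $\nu=\Omega(N)$, so the network has $O(N\log N)$ neurons and error probability $e^{-\Omega(N)}$. Any decoder needs $d\log_2X$ neurons to hold its answer. The size is therefore optimal up to a constant factor whenever the code rate is bounded away from zero. For $d=1$ the radius $1-\sqrt\rho$ is that of \cite{GSS}; the new radii are those for $d\ge2$.

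For $d\ge2$ the network runs Algorithm~\ref{alg}. The test in the loop is linear algebra. Since $j$ is minimal, at most one element of $W$ equals $Y_l^j$ plus terms of lower degree. Gaussian elimination finds it, and its coefficient of $Y_l^{j-1}$ determines the only possible $x'_l$.

\medskip
\begin{algorithm}[H]
\KwData{the reported phases, $\lambda_1,\dots,\lambda_N$, $X$, and constants $t,k$}
\KwResult{$x$}
Compute $y$ by Chinese remaindering\;
Compute an LLL-reduced basis $b_1,\dots,b_D$ of $L(R,y)$\;
\For{$u=1,\dots,D$}{
 $W\leftarrow\operatorname{span}(b_1,\dots,b_u)$\;
 $j\leftarrow$ the least degree of a nonzero element of $W$\;
 \If{$j\ge1$ and $W$ contains $(Y_1-x_1')^j,\dots,(Y_d-x_d')^j$ for some $x'$}{\Return{$x'$}}
}
\caption{Decoding from a gap}\label{alg}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:decoder}}

\textbf{Parameters.} Fix $\alpha_0$ with $\rho^{d/(d+1)}<\alpha_0<1-\epsilon$. With high probability $P\ge R^{\alpha_0}$, and we condition on a set $B$ for which this holds.

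For $t\ge k$ we have the identities
\begin{equation}\label{eq:sums}
\sum_{|a|\le t}(k-|a|)_+=\binom{k+d}{d+1},\qquad\sum_{|a|\le t}|a|=\binom{t+d}d\frac{td}{d+1}.
\end{equation}
The basis of $L$ given after \eqref{eq:L} is triangular, with diagonal entries $R^{(k-|a|)_+}X^{|a|}$. So $(\covol L)^{1/D}\le R^{\theta_0}$, where
\[
\theta_0=\binom{k+d}{d+1}\Big/\binom{t+d}d+\frac{\rho td}{d+1}.
\]
If $t=\lceil k\rho^{-1/(d+1)}\rceil$ and $k\to\infty$, then $\theta_0/k\to\rho^{d/(d+1)}$. Fix such $t,k$ with $\theta_0<\alpha_0k$. By \eqref{eq:mink}, $L$ has a nonzero vector of norm at most $CR^{\theta_0}$. This determinant calculation is the one in \cite{CH}.

\medskip
\textbf{Correctness for $d\ge2$.} Put $\delta=(\alpha_0k-\theta_0)/(D+2)$ and $\theta_m=\theta_0+m\delta$. For large $R$,
\[
0\ne U(\theta_1)\subseteq U(\theta_2)\subseteq\dots\subseteq U(\theta_{D+1}).
\]
Since $\theta_{D+1}=\alpha_0k-\delta$, all these spaces consist of polynomials vanishing at $x$, by \eqref{eq:vanish}. Their dimensions lie in $\{1,\dots,D\}$, so $U(\theta_m)=U(\theta_{m+1})$ for some $m\le D$. Apply Theorem~\ref{thm:gap} to each of $\theta_1,\dots,\theta_D$. With high probability $U(\theta_m)=V_J$. Here $J\ne\emptyset$, and $0\notin J$ because the constant $1$ does not vanish at $x$.

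Let $u_0=\dim V_J$. The vectors $b_1,\dots,b_{u_0}$ have norm at most $2^DR^{\theta_m}\le R^{\theta_{m+1}}$, so they span $V_J$. If the loop reaches $u=u_0$, then $j=\min J\ge1$ and $W\supseteq H_j$, so the test succeeds. Thus the algorithm returns at some $u\le u_0$. At that point $W\subseteq V_J$, so each $(Y_l-x'_l)^j$ vanishes at $x$. Hence $x'=x$.

\medskip
\textbf{Correctness for $d=1$.} Here we use the usual list decoder. By \eqref{eq:vanish}, $x$ is a root of $b_1$. Find the integer roots of $b_1$ in $[0,X)$ by bisection with Sturm sequences. Return one that agrees with $y$ on a set of modules whose periods have product at least $R^{\alpha_0}$. The true location qualifies.

To see that no other location is likely to qualify, write $R_A=\prod_{i\in A}\lambda_i$ and fix $A$ with $R_A\ge R^{\alpha_0}$. At most $X/R_{A\setminus B}$ locations $x'\ne x$ agree with $x$ on $A\setminus B$. Each agrees with $y$ on $A\cap B$ with probability $1/R_{A\cap B}$. Summing over $A$, the error probability is at most $2^NR^{\rho-\alpha_0}$. Since $R\ge N!$, this is at most $Ce^{-\nu/C}$.

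\medskip
\textbf{The network.} The periods and phases occupy $O(\log R)$ bits. Chinese remaindering can be done one module at a time. All later steps work in fixed dimension on a bounded number of $O(\log R)$-bit integers. So the decoder runs on a one-tape Turing machine with $O(\log R)$ cells in $(\log R)^{O(1)}$ steps.

We simulate the machine in the standard way; see \cite{SO}. The content of a cell, including the machine state if the head is there, takes boundedly many values. Its next value is a function of three adjacent cells. For each cell, use one AND neuron for each triple of values and one OR neuron for each value. Update all AND neurons before all OR neurons. Then one sweep performs one machine step.

One more neuron, updated last, is silent during the first sweep and fires afterwards. While it is silent, a bounded number of extra AND neurons per cell write the initial tape, which consists of the inputs and the built-in periods and range. We let halting configurations repeat, so they give fixed points. The network has $O(\log R)$ neurons, bounded fan-in, weights $\pm1$ and half-integer thresholds. \qed

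\medskip
\textbf{Unreliable neurons.} The voting idea of \cite{FST} applies to this network. Suppose that each non-input neuron is flipped independently with a known fixed probability $p<1/2$, initially and after each update. Replace it by a cluster of $O(\log\log R)$ copies. Let downstream neurons read $(\bar s-p)/(1-2p)$, where $\bar s$ is the mean of the cluster. This is linear in the states.

There are $(\log R)^{O(1)}$ cluster updates. By Hoeffding's inequality and a union bound, with probability $1-O(1/\log R)$ every weighted sum stays within $1/4$ of its noiseless value. The majorities of the output clusters then give the noiseless answer. For polynomially bounded periods this takes $O(N\log^2N)$ unreliable linear neurons, compared with $O(N^{2+2c}\log N)$ in \cite{FST}.

\section{The limit of the lattice method}

The determinant calculation shows only when short vectors must exist. The lattice $L$ has special structure at $x$, so it might contain them at higher noise as well. We show that it does not. A related optimality theorem for Coppersmith's univariate method was proved by capacity theory in \cite{CHHS}.

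\begin{thm}\label{thm:limit}
Fix $d\ge2$, $\rho\in(0,1)$, $\epsilon>1-\rho^{d/(d+1)}$ and $t,k\ge1$. There is $\gamma>0$ with the following property. For all pairwise coprime periods, every range $R^\rho\le X\le R$ and every location $x$, with high probability every nonzero $F\in L$ satisfies
\[
\|F\|>R^\gamma\gcd(R,y-x)^k .
\]
\end{thm}

Thus, above the threshold, criterion \eqref{eq:vanish} applies to no nonzero polynomial at all.

\subsection{Proof of Theorem~\ref{thm:limit}}

By Theorem~\ref{thm:gap}, it will suffice to bound the covolumes of the finitely many spaces $V_J$. For $J=\{j_0>j_1>\dots>j_{s-1}\}\subset\N$, define
\[
\kappa(J)=\sum_{q=0}^{s-1}\kappa_q,\qquad\kappa_q=\sum_{b\in\N^{d-1},\ |b|\le j_q}(k-q-|b|)_+ ,
\]
and put
\[
g_\alpha(j)=\binom{j+d-1}{d-1}\big(\alpha\min(j,k)-\rho j\big).
\]

\begin{lem}\label{lem:covol}
Let $\alpha=\log_RP$ and $G=\gcd(Q,y-x)$. If $X\ge R^\rho$, then every nonempty $J\subseteq\{0,\dots,t\}$ satisfies
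\[
\log_R\covol(V_J\cap L)\ \ge\ \alpha k\dim V_J+(1-\alpha)\kappa(J)-\sum_{j\in J}g_\alpha(j)-C\log_R(2G).
\]
\end{lem}

\begin{proof}
As in \eqref{eq:covol}, $\covol(V_J\cap L)=I\cdot\covol(V_J\cap L(P,x))$, where $I$ is the index of $V_J\cap L(Q,y)$ in $V_J\cap V_\Z$.

The lattice $V_J\cap L(P,x)$ has the basis $P^{(k-|a|)_+}(Y-x)^a$ with $|a|\in J$. Since $x/X\in[0,1]^d$, replacing $F_a(0)$ by $F_a(x)$ in the norm changes it by a bounded factor, and makes this basis orthogonal. Using $(k-j)_+=k-\min(j,k)$, we get
\[
\log_R\covol(V_J\cap L(P,x))\ge\alpha k\dim V_J-\sum_{j\in J}g_\alpha(j)-\log_RC .
\]

It remains to show that $I\ge Q^{\kappa(J)}/(CG^C)$. Choose $A\in GL_d(\Z)$ with $A(y-x)=(e,0,\dots,0)$, so that $G=\gcd(e,Q)$. Use the variables $(Z_1,Z')=A(Y-x)$, where $Z'$ has $d-1$ entries. Then $V_J\cap V_\Z$ has the basis $Z_1^{j_q-|b|}Z'^b$, indexed by
\[
S=\{(q,b):\ 0\le q<s,\ |b|\le j_q\}.
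\]
Consider the square matrix of Taylor coefficients of these polynomials at $(e,0,\dots,0)$, taken at the multi-indices in $S$. It is block diagonal, with one block for each $b$. That block has entries
\[
\binom{j_q-|b|}{q'}e^{\,j_q-|b|-q'},\qquad0\le q,q'<\#\{j\in J:j\ge|b|\},
\]
where an entry is zero if its binomial coefficient is. The binomial coefficients alone have determinant a nonzero multiple of a Vandermonde determinant in the distinct numbers $j_q-|b|$. So the whole matrix has determinant $\Delta=ce^n$, for integers $c\ne0$ and $n\ge0$ that depend only on $d$ and $J$.

For a basis of $V_J\cap L(Q,y)$, the corresponding determinant is $\pm I\Delta$. Its column $(q,b)$ is divisible by $Q^{(k-q-|b|)_+}$. Hence $Q^{\kappa(J)}$ divides $I\Delta$. Since $\gcd(\Delta,Q^{\kappa(J)})\le|c|\,G^{\max(n,\kappa(J))}$, the bound on $I$ follows.
\end{proof}

\begin{lem}\label{lem:ineq}
If $\rho<\alpha<\rho^{d/(d+1)}$, then $\sum_{j\in J}g_\alpha(j)<(1-\alpha)\kappa(J)$ for every nonempty finite $J\subset\N$.
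\end{lem}

\begin{proof}
Write $g=g_\alpha$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\alpha<\rho^{d/(d+1)}\le\frac{d\rho\tau+\tau^{-d}}{d+1}\qquad\text{for all }\tau>0 .
\end{equation}
Taking $\tau=1$ shows that $\alpha-\rho<(1-\alpha)/d$.

\emph{Removing low degrees.} Suppose $j_q<k-q$. There are $\binom{j_q+d-1}{d-1}$ vectors $b\in\N^{d-1}$ with $|b|\le j_q$, and their mean size is $j_q(d-1)/d$. So the mean of $k-q-|b|$ exceeds $j_q/d$, and therefore $g(j_q)<(1-\alpha)\kappa_q$.

Since $j_q+q$ is nonincreasing in $q$, such indices form a final segment. They can be deleted without changing the other terms. If nothing remains, we are done. So assume $j_q\ge k-q$ for all $q$. Then $\kappa_q=c_q$, where
\[
c_q=\binom{k-q+d-1}d\quad(q<k),\qquad c_q=0\quad(q\ge k).
\]
Let $g_0^*\ge g_1^*\ge\cdots$ list the numbers $g(j)_+$, $j\in\N$, in decreasing order. It suffices to prove
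\begin{equation}\label{eq:partial}
\sum_{q<s}g_q^*<(1-\alpha)\sum_{q<s}c_q\qquad\text{for all }s\ge1 .
\end{equation}

\emph{Reduction to the full sum.} We claim that $g_q^*/c_q$ is nondecreasing for $0\le q\le k-1$. For $j\ge1$,
\begin{equation}\label{eq:g}
g(j)=d\binom{j+d-1}d\big(\alpha\min(1,k/j)-\rho\big).
\end{equation}
In particular $0=g(0)<g(1)<\dots<g(k)$. Let $q\le k-2$. Take $q+1$ places at which $g$ has its largest values, and let $j$ be the least of them. Then $g(j)\ge g_q^*>0$. Also $j\ge k-q\ge2$, since otherwise the chosen places would include $j,\dots,k$, which are more than $q+1$.

The last factor in \eqref{eq:g} is nonincreasing in $j$, and $j-1$ was not chosen. Therefore
\[
g_{q+1}^*\ge g(j-1)\ge\frac{j-1}{j+d-1}\,g(j)\ge\frac{k-q-1}{k-q+d-1}\,g_q^*=\frac{c_{q+1}}{c_q}\,g_q^* .
\]
This proves the claim. It follows that the ratio of the two sums in \eqref{eq:partial} is nondecreasing in $s$. So it is enough to compare the full sums.

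\emph{The full sum.} Let $T=\lfloor\alpha k/\rho\rfloor\ge k$. Then $g(j)\ge0$ exactly when $j\le T$. By \eqref{eq:sums},
\[
\sum_qg_q^*=\binom{T+d}d\Big(\alpha k-\frac{\rho Td}{d+1}\Big)-\alpha\binom{k+d}{d+1},
\qquad\sum_qc_q=\binom{k+d}{d+1}=\frac k{d+1}\binom{k+d}d .
\]
With $\tau=T/k\ge1$, the required inequality becomes
\[
(d+1)\alpha<d\rho\tau+\binom{k+d}d\Big/\binom{T+d}d .
\]
The last ratio equals $\prod_{i=1}^d\frac{k+i}{T+i}\ge\tau^{-d}$, so this follows from \eqref{eq:amgm}.
\end{proof}

We now finish the proof of the theorem. Fix $\alpha_1$ with $\max(\rho,1-\epsilon)<\alpha_1<\rho^{d/(d+1)}$. With high probability $\alpha=\log_RP\le\alpha_1$, and we condition on such a set $B$.

The quantity $(1-\alpha)\kappa(J)-\sum_{j\in J}g_\alpha(j)$ is nonincreasing in $\alpha$. By Lemma~\ref{lem:ineq} at $\alpha_1$, there is a constant $\delta>0$ such that it is at least $D(D+2)\delta$ for every nonempty $J\subseteq\{0,\dots,t\}$.

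A divisor $m$ of $Q$ divides $G$ with probability $m^{-d}$. So for fixed $\eta>0$,
\[
\mathbb P(G>R^\eta)\le\sum_{m>R^\eta}m^{-2}\le2R^{-\eta}.
\]
Take $\eta$ small. By Lemma~\ref{lem:covol}, with high probability $G^k\le R^{\delta/2}$ and
\begin{equation}\label{eq:large}
\log_R\covol(V_J\cap L)\ge\big(\alpha k+(D+1)\delta\big)\dim V_J\qquad\text{for all }J\ne\emptyset .
\end{equation}

Put $\theta_m=\alpha k+m\delta$. With high probability the conclusion of Theorem~\ref{thm:gap} holds at $\theta_1,\dots,\theta_D$. Suppose that $U(\theta_1)\ne0$. Then $U(\theta_m)=U(\theta_{m+1})$ for some $m\le D$, and this space is $V_J$ with $J\ne\emptyset$. It is spanned by lattice vectors of norm at most $R^{\theta_m}$, so
\[
\log_R\covol(V_J\cap L)\le(\alpha k+D\delta)\dim V_J .
\]
This contradicts \eqref{eq:large}. Hence every nonzero $F\in L$ has $\|F\|>P^kR^\delta\ge(PG)^kR^{\delta/2}$. Since $PG=\gcd(R,y-x)$, the theorem holds with $\gamma=\delta/2$. \qed

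\section{Discussion}

After its first line, Algorithm~\ref{alg} does not use the factors of $R$. Moreover, the proof of Theorem~\ref{thm:gap} uses only the sizes of the failed periods. So we also obtain a statement about approximate common divisors. Fix $d\ge2$, $\alpha\in(0,1)$ and $0<\rho<\alpha^{(d+1)/d}$. Let $R=PQ$ with $P\ge R^\alpha$, where $Q$ is coprime to $P$ and is a product of pairwise coprime factors of size $R^{o(1)}$. Suppose we are given $R$ and $d$ numbers $Pq_l+x_l$, with $0\le x_l<R^\rho$ and with the $q_l$ independent and uniform modulo $Q$. Then $x$ can be recovered in polynomial time with probability $1-o(1)$. This is the bound of \cite{CH} without the heuristic, for this class of instances. We use a whole initial segment of the reduced basis and make no claim about its first $d$ vectors alone. The argument does not cover a prime cofactor $Q$, where there is nothing to hold out.

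Theorem~\ref{thm:limit} concerns the lattices $L$ with bounded $t$ and $k$. It is not a lower bound for all efficient decoders. The general limit is $1-\rho$: a decoder that is told $B$ learns only $x\bmod P$, so for uniform $x$ it succeeds with probability at most $(P/X)^d$. Our threshold tends to this limit as $d$ grows. Whether the remaining interval can be decoded in polynomial time for fixed $d$ and arbitrary periods is left open. We also have not treated modules of different orientations, or the analogue code with small phase noise. Both lack the shear symmetry used in Theorem~\ref{thm:gap}.

\section{Summary}

For the discrete grid code in fixed dimension $d$, with aligned coprime modules and $\log\lambda_N=o(\log R)$, we corrected random module failures of any probability below $1-\rho^{d/(d+1)}$. The decoder runs in polynomial time on a number of reliable linear threshold neurons proportional to the length of the codeword in bits. In the plane this raises the proved noise level from $\max\{1-\sqrt\rho,\ \frac23(1-\rho)\}$ to $1-\rho^{2/3}$. For $d\ge2$, the same level is the exact threshold for the existence of sufficiently short interpolation polynomials of bounded degree and multiplicity.

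\end{document}
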